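\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Attn}{\mathrm{Attn}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\RKV}{\textsc{ResidualKV}}
\newcommand{\BKV}{\textsc{BalanceKV}}
\newcommand{\MS}{\textsc{MomentSketch}}
\newcommand{\RC}{\textsc{Recenter}}

\title{Adaptive Streaming Attention Approximation\\ via Residual Sketching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
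A language model that compresses its key-value cache computes its future tokens from its own approximate outputs. We study the memory and time needed to approximate attention on such adaptively generated streams. Let keys and queries in $\R^d$ have norm at most $r$, and put $\rho=r^2/\sqrt d$. On a stream fixed in advance, the \BKV{} algorithm of Kochetkova et al.\ reaches precision $\eps$ with memory $\Ot(d^{3/2}e^{2\rho}/\eps)$ and time $\Ot(d^2e^{4\rho}/\eps^2)$ per token.

We give an algorithm, \RKV, whose memory and worst-case time per token are both $\Ot(de^{\rho}/\eps)$. It meets a stronger error bound, for all queries at once, on adaptively chosen streams. This answers the adaptivity question of Chen et al. We also prove that a refined form of the memory bound is optimal for this guarantee up to polylogarithmic factors, including its dependence on $d$. The lower bound holds for every $\rho$ and every sufficiently small $\eps$ once $d\ge C\log^2(e^\rho/\eps)$.
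\end{abstract}

\section{Introduction}

A Transformer~\cite{V17} produces each token by comparing a query with the keys of all earlier tokens and averaging the corresponding values. Exact generation keeps all of these keys and values in a cache and scans the cache at every step. For long contexts, both the storage and the scan are expensive.

\paragraph{Memory and time in streaming attention.}
Kochetkova, Sheth, Han, Zandieh and Kapralov~\cite{KSHZK} showed that approximation makes both costs polylogarithmic in the context length $n$. Suppose that keys and queries lie in the ball of radius $r$ in $\R^d$, and let $\rho=r^2/\sqrt d$. Their main theorem states that \BKV{} attains precision $\eps$ with memory $\Ot(d^{3/2}e^{2\rho}/\eps)$ and worst-case time $\Ot(d^2e^{4\rho}/\eps^2)$ per step. The algorithm uses discrepancy theory to choose which tokens to retain.

\paragraph{Feedback during generation.}
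That theorem concerns a stream fixed before the algorithm draws its random bits. During generation, however, the next query, key and value are computed from earlier outputs, and so depend on those bits. Chen et al.~\cite[Section~3]{CFIKKP} pose the design of algorithms for this setting as an open problem. We solve it with an algorithm that also lowers the memory and time bounds of~\cite{KSHZK}. It retains a random sample of tokens together with a linear sketch of the error made by that sample.

\subsection{Related Work}

The closest work on streaming is that of Chen et al.~\cite{CFIKKP}. They consider fixed streams with $d\le\log^a n$ and absorb powers of $d$ into polylogarithmic factors. They obtain memory $\Ot(e^{\rho(1+o(1))}/\eps)$ when $\rho=\Omega(\log n)$, and $\Ot((1/\eps)^{1-1/a+o(1)})$ when $\rho=\log^{o(1)}n$ and $\eps$ is polynomially small. Their lower bounds match up to the $o(1)$ terms over a wide range of parameters. We follow them in storing low-degree moments exactly and in recentering groups of keys. An expression almost identical to our parameter $M$ appears in their lower bound. Other streaming algorithms use clustering~\cite{SubGen} or kernel thinning~\cite{Express}, and entrywise multiplicative error requires linear space~\cite{HO25}. For constant $\eps$, importance sampling gives offline summaries of $O(e^\rho)$ tokens for a fixed query~\cite{CFIKKP2}.

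For an offline cache, Liberty, Andoni and Kleiner~\cite{LAK} show that $\Ot(\sqrt d\,e^{\rho}/\eps)$ tokens suffice for all queries at once. They also show that this many are necessary in a range of parameters. Cohen~\cite{Cohen} sharpens the upper bound, gives a polynomial-time construction, and stresses that decoding calls for a guarantee over all queries. These results measure key norms from the mean key, which can double $\rho$. Merge-and-reduce is a natural way to make such coresets robust in a stream~\cite{BHMSSZ}, but storing the selected tokens costs a factor $d^{3/2}$ in memory. Our bound is linear in $d$.

Several of our tools are known. Sparse and low-rank estimates of attention are combined in~\cite{Scatterbrain}, and control variates are used for attention in~\cite{EVA}. Multiplying two independent errors to pass from $\eps^{-2}$ to $\eps^{-1}$ is also the principle behind the debiasing protocol of~\cite{GMRSW}. We use the randomized Hadamard transform~\cite{AC09}, a variant of the recursive tensor sketch~\cite{AKKPVWZ}, and a mean estimator that combines confidence intervals as in~\cite{DLLO}. Our center update resembles that of B\u{a}doiu and Clarkson~\cite{BC03}. Dyadic blocks go back to~\cite{BS80}, and keeping a sketch hidden until it is needed is standard in robust streaming~\cite{BJWY,WZ21}.

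\subsection{Overview of Our Contributions}

\begin{enumerate}
\item Theorem~\ref{thm:main} gives memory and worst-case time per token $\Ot(dM)$, for an explicit $M\le e^\rho/\eps$. Compared with the main theorem of~\cite{KSHZK}, this saves a factor of at least $\sqrt d\,e^\rho$ in memory and $de^{3\rho}/\eps$ in worst-case time, up to logarithms. Unlike the theorems of~\cite{KSHZK,CFIKKP}, it covers adaptive streams and all queries. It holds in every dimension and has no $o(1)$ loss in the exponent.
\item Theorem~\ref{thm:lower} shows that $\Omega(d\min\{n,M\})$ bits are necessary for this guarantee when $d\ge C\log^2(e^\rho/\eps)$. For $\eps\le e^{-\rho}$, the same lower bound holds even for the original problem of~\cite{KSHZK}, with a fixed stream and one query per step.
\item Theorem~\ref{thm:delete} allows arbitrary deletions in a fixed stream. Its memory and time are $\Ot(de^{2\rho}/\eps)$ in general and $\Ot(de^\rho/\eps)$ for centered keys.
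\end{enumerate}
These results are theoretical. The hidden polylogarithmic factors are large, and we report no experiments.

\section{Technical Overview}

\subsection{Adaptive Streaming Attention: Formulation and Motivation}

The input is a stream of at most $n$ tokens $(q_j,k_j,v_j)\in(\R^d)^3$. We divide keys and queries by $r$, so that from now on they lie in the Euclidean unit ball $\Ball$. Token $i$ then has weight $w_i(q)=e^{\rho\ip{q}{k_i}}$. For a set $I$ of tokens, let
\[
Y_I(q)=\sum_{i\in I}w_i(q)v_i,\qquad Z_I(q)=\sum_{i\in I}w_i(q),\qquad A_I(q)=\sum_{i\in I}w_i(q)\|v_i\|.
\]
At step $j$, the attention output is $\Attn_j(q)=Y_{[j]}(q)/Z_{[j]}(q)$, and the softmax vector $p$ has entries $p_i=w_i(q)/Z_{[j]}(q)$. Let $V_j$ have rows $v_1,\dots,v_j$. The requirement in~\cite{KSHZK} is that the estimate $z_j(q)$ satisfy, at $q=q_j$,
\begin{equation}\label{eq:weak}
\|z_j(q)-\Attn_j(q)\|\le\eps\,\|p\|_2\,\|V_j\|_F .
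\end{equation}
We achieve, for every $q\in\Ball$,
\begin{equation}\label{eq:strong}
\|z_j(q)-\Attn_j(q)\|\le\eps\sum_{i\le j}p_i\|v_i\| .
\end{equation}
By Cauchy--Schwarz, \eqref{eq:strong} implies \eqref{eq:weak}. It also implies the error $\eps\max_i\|v_i\|$ used in~\cite{LAK,Cohen}.

A stream is \emph{adaptive} if token $j$ is chosen by a computationally unbounded adversary who sees the entire functions $z_1(\cdot),\dots,z_{j-1}(\cdot)$. For one attention head, the adversary can represent the rest of the network together with the user. Error is measured against exact attention on the tokens actually produced.

For $\eps,\delta\in(0,1/2]$, where $\delta$ is the failure probability, let $\Lambda=\rho+\ln(nd/(\eps\delta))$. The notation $\Ot$ hides a fixed polynomial in $\Lambda$. If $e^\rho>n$, exact attention already costs $O(de^\rho)$, so in the bound $\Ot(de^\rho/\eps)$ the hidden factor is polylogarithmic in $nd/(\eps\delta)$. Memory counts stored numbers and time counts arithmetic operations. Remark~\ref{rem:bits} converts the memory bound to bits.

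\subsection{\MS: Attention Approximation via Residual Sketching}

Expanding the exponential reduces attention to estimating moments
\[
F_\ell(q)=\sum_{i\le N}\ip{q}{x_i}^\ell u_i,\qquad x_i,u_i\in\Ball .
\]
The moment $F_\ell$ is determined by the tensor $\sum_i u_i\otimes x_i^{\otimes\ell}$. A reweighted sample of $m$ pairs approximates this tensor up to a residual $R$ of norm about $N/\sqrt m$. We maintain a linear sketch of $R$, with $m$ short measurements for each output coordinate. The sketch estimates the contribution of $R$ with error about $\|R\|/\sqrt m\approx N/m$. Thus $\Ot(dm)$ numbers give error of order $N/m$.

Two further points give the running time and the guarantee for all queries. First, after a random rotation of the data, each measurement needs to read only polylogarithmically many coordinates. Its variance is then small for \emph{every} query, even one concentrated on a few rotated coordinates. Second, we make the errors in the $d$ output coordinates independent and subgaussian. Their squared norm then exceeds its typical bound by a logarithmic factor with probability exponentially small in $d$. This pays for a union bound over a grid of queries without losing a factor $\sqrt d$.

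\subsection{\RKV: Implementing \MS{} on Adaptive Streams}

The Taylor coefficients sum to $e^\rho$, while the average weight can be as small as $e^{-\rho}$. An expansion about the origin therefore costs $e^{2\rho}$. An expansion about a mean of keys removes the second factor by Jensen's inequality, but a key may be at distance $2$ from that mean. Moreover, the center must be chosen before the key is sketched. Our procedure \RC{} assigns each arriving key to one of a few centers. The center is within distance $1+1/L$ of the key, where $L$ is the truncation degree, and it is the mean of sufficiently many earlier keys.

To handle adaptivity, we summarize each dyadic block of positions with its own random bits, and consult a summary only after its block has ended. The tokens in a block are then independent of the bits used to sketch them. Later queries may depend on those bits, which is harmless because the summary is correct for all queries.

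\section{Main Theoretical Results}

Our bounds are stated in terms of
\begin{equation}\label{eq:M}
M=\max_{\ell\ge0}\ \min\left\{\binom{d+\ell-1}{\ell},\ \frac1\eps\sum_{i\ge\ell}\frac{\rho^i}{i!}\right\},
\qquad\text{so that}\qquad 1\le M\le\frac{e^\rho}{\eps}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $n,d\ge1$, $\rho>0$ and $\eps,\delta\in(0,1/2]$. On any adaptive stream of at most $n$ tokens, with probability at least $1-\delta$, the estimates of \RKV{} satisfy \eqref{eq:strong} at all steps $j$ and for all $q\in\Ball$. The memory, the worst-case time to insert a token, and the worst-case time to answer a query are each
\[
\Ot(dM)\le\Ot\big(d\,e^{r^2/\sqrt d}/\eps\big).
\]
\end{theorem}

The pseudocode is Algorithm~\ref{alg:main}, and the proof is in Appendix~\ref{app:main}. The algorithm uses the parameters
\[
\gamma=\eps/20,\qquad H=\lceil\log_2n\rceil,\qquad L=\lceil C_0\Lambda\rceil,\qquad \beta_\ell=(1+1/L)^\ell\rho^\ell/\ell!,
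\]
where $C_0$ is a large absolute constant. It also uses a power of two $m=\Ot(M)$, fixed in the proof. Queries are rounded to the grid $Q=\Ball\cap\eta\mathbb Z^d$, where $\eta$ is the largest power of two not exceeding $\gamma/((1+\rho)\sqrt d)$. Thus $\ln|Q|=O(d\Lambda)$. A \emph{dyadic block} is a set of positions $(a2^h,(a+1)2^h]$ with integers $a\ge0$ and $0\le h\le H$.

\begin{algorithm}[t]
\caption{\RKV}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{on token $j$:} for $h=0,\dots,H$, let $I$ be the dyadic block of length $2^h$ containing $j$.
\STATE \quad Add $(k_j,v_j)$ to the numerator summary of $I$, and $(k_j,e_1)$ to its denominator summary.
\STATE \quad If $I$ ends at $j$, close it and discard the previously closed block of length $2^h$.
\STATE \textbf{on query $q$:} round each coordinate of $q$ toward zero to obtain $\tilde q\in Q$.
\STATE \quad Split $[j]$ into closed blocks $I$ according to the binary expansion of $j$.
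\STATE \quad Evaluate their summaries and return $z_j(q)=\sum_I\widehat Y_I(\tilde q)\big/\sum_I\widehat Z_I(\tilde q)$.
\STATE \textbf{to add $(k,v)$ to a summary:} if $v=0$, do nothing. Otherwise:
\STATE \quad Let the \emph{class} $\nu$ be the power of two with $\nu/2<\|v\|\le\nu$, and $\nu^*$ the largest class so far.
\STATE \quad Erase all classes that are at most $\gamma e^{-2\rho}\nu^*/(2n)$. Stop if $\nu$ is one of them.
\STATE \quad Run the copy of \RC{} for class $\nu$ on $k$. It returns a group $g$, center $c_g$, capacity $N_g$.
\STATE \quad Set $x=(k-c_g)/(1+1/L)$ and $u=v/\nu$. For each $\ell=0,\dots,L$:
\STATE \qquad If $\binom{d+\ell-1}{\ell}\le M$, add $\ip{\cdot}{x}^\ell u$ to an explicitly stored polynomial $\widehat F_{g,\ell}$.
\STATE \qquad Otherwise, insert $(x,u)$ into a copy $\widehat F_{g,\ell}$ of $\MS(\ell,N_g,m)$.
\STATE \textbf{to evaluate a summary at $\tilde q$:} return $\sum_\nu\sum_{g\text{ of class }\nu}\nu\,e^{\rho\ip{\tilde q}{c_g}}\sum_{\ell\le L}\beta_\ell\widehat F_{g,\ell}(\tilde q)$.
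\STATE \quad For a denominator summary, keep only the first coordinate.
\end{algorithmic}
\end{algorithm}

The following lower bound, proved in Appendix~\ref{app:lower}, uses only fixed streams.

\begin{theorem}\label{thm:lower}
There are constants $C,\eps_0>0$ with the following property. Let $\eps\le\eps_0$, $n\ge2$ and $d\ge C(\rho+\ln(1/\eps))^2$. Suppose an algorithm keeps $s$ bits between steps. Suppose that on every fixed stream of at most $n$ tokens with $\|v_i\|\in\{0,1\}$, it is correct at all steps with probability at least $2/3$.
\begin{enumerate}
\item[(i)] If correct means $\|z_j(q_j)-\Attn_j(q_j)\|\le\eps$, then $s=\Omega(d\min\{n,M\})$.
\item[(ii)] If correct means \eqref{eq:weak} at $q=q_j$, then $s=\Omega(d\min\{n,M,\eps^{-2}\})$.
\item[(iii)] If correct means \eqref{eq:weak} for all $q\in\Ball$, then $s=\Omega(d\min\{n,M\})$.
\end{enumerate}
\end{theorem}

When $n<M$ one can store every token. In this range of $d$ and $\eps$, the guarantee of Theorem~\ref{thm:main} therefore has space complexity $\widetilde\Theta(d\min\{n,M\})$. The complexity is unchanged if one asks for only one query per step, or if one weakens the error to \eqref{eq:weak}. With both relaxations, we claim optimality only when $M\le\eps^{-2}$, which holds in particular for $\eps\le e^{-\rho}$.

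Because the sketch is linear, it also supports deletions. In this model, an update either inserts a token with a new identifier in $[n]$, or deletes a live token by presenting it again with its identifier. Attention is taken over the live tokens. The proof is in Appendix~\ref{app:delete}.

\begin{theorem}\label{thm:delete}
Let $\kappa\in[0,1]$. There is an algorithm with memory, update time and query time $\Ot(de^{(1+\kappa)\rho}/\eps)$ and the following guarantee. Fix a sequence of at most $n$ updates whose nonzero values have norms between $1/\poly(n)$ and $\poly(n)$. With probability at least $1-\delta$, \eqref{eq:weak} holds for all $q\in\Ball$ at every step at which the live keys are nonempty and their mean has norm at most $\kappa$. For $\kappa=1$ the condition on the mean always holds.
\end{theorem}

\subsection{\MS}

Fix a degree $\ell\ge1$, a capacity $N$, a power of two $m$, and a failure probability $\delta'\le1/2$. Pad vectors with zeros to dimension $D$, a power of four with $d\le D<4d$. Set
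\[
\lambda=2\ln(64Nd/\delta'),\qquad B=\lceil\ell(\lambda+2)\rceil,\qquad \Delta=\lceil N/m\rceil,\qquad \tau=8\lambda N\sqrt{\ell/(mD)} .
\]
A \emph{feature} is a random map $f:\R^D\to\R^B$ built from independent matrices $P_t,G_t$, $t\in[\ell]$. The matrix $P_t\in\R^{B\times D}$ reads $B$ independent uniform coordinates and multiplies them by $\sqrt{D/B}$. The matrix $G_t\in\R^{B\times B^2}$ has independent uniform entries $\pm B^{-1/2}$. We set $f(x)=\psi_\ell$, where
\[
\psi_0=e_1\in\R^B,\qquad \psi_t=G_t(\psi_{t-1}\otimes P_tx).
\]
The estimator $\textsc{Mean}_\tau(X_1,\dots,X_m)$ is defined as follows. For $t=1,2,4,\dots,m$, split the inputs into $t$ equal groups. Let $\mathcal I_t$ be the closed interval of radius $8\tau\sqrt{t/m}$ about a median of the group means, and let $\mathcal I_{2m}=[-\tau,\tau]$. Start at $0$, project successively onto $\mathcal I_1,\mathcal I_2,\mathcal I_4,\dots,\mathcal I_{2m}$, and return the result.

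\begin{algorithm}[t]
\caption{$\MS(\ell,N,m)$}\label{alg:ms}
\begin{algorithmic}[1]
\STATE \textbf{initialize:} let $U$ be the orthogonal Hadamard matrix times a random diagonal sign matrix.
\STATE \quad For $b\in[D]$ and $t\in[m]$, draw an independent feature $f_{b,t}$ and set $C_{b,t}=0\in\R^B$.
\STATE \textbf{on the $i$-th pair $(x_i,u_i)$:} replace it by $(Ux_i,Uu_i)$.
\STATE \quad If $\Delta$ divides $i-1$, choose one index of the run $i,\dots,i+\Delta-1$ uniformly at random.
\STATE \quad If $i$ is chosen, store $(x_i,u_i)$ and set $\theta_i=1-\Delta$. Otherwise set $\theta_i=1$.
\STATE \quad For all $b,t$, add $\theta_i\,u_{i,b}\,f_{b,t}(x_i)$ to $C_{b,t}$.
\STATE \textbf{on query $q$:} set $y=Uq$ and $\hat\mu_b=\textsc{Mean}_\tau\big((\ip{C_{b,t}}{f_{b,t}(y)})_{t\in[m]}\big)$ for $b\in[D]$.
\STATE \quad Return the first $d$ coordinates of $U^T\big(\hat\mu+\Delta\sum_{i\text{ stored}}\ip{y}{x_i}^\ell u_i\big)$.
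\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ms}
Fix a finite set $Q\subset\Ball$ and a sequence of at most $N$ pairs $(x_i,u_i)\in\Ball\times\Ball$. After Algorithm~\ref{alg:ms} has read the sequence, with probability at least $1-\delta'$ its answers $\widehat F(q)$ satisfy
\[
\max_{q\in Q}\Big\|\widehat F(q)-\sum_i\ip{q}{x_i}^\ell u_i\Big\|\le200\,\lambda\sqrt{\ell\big(\lambda+d^{-1}\ln|Q|\big)}\cdot\frac Nm .
\]
Its memory and the time of each operation are $dm\cdot\poly(\ell,\lambda,\log m)$.
\end{theorem}

The proof is in Appendix~\ref{app:ms}.

\subsection{\RC}

The procedure has levels $h=H,H-1,\dots,0$, each initially without a center. A key visits the levels in this order until one accepts it. A level accepts $k$ into its current group if it has a center $c$ and $\|k-c\|\le1+1/L$. Otherwise it rejects $k$.

Whenever the number of keys rejected by level $h$ reaches a positive multiple of $2^h$, that level starts a new current group. The group's center is the mean of \emph{all} keys the level has rejected, and its capacity is $18L^22^h$. A key rejected by level $0$ forms a group of capacity $1$, centered at the key itself. Each level stores only a count, a sum and a center.

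\begin{theorem}\label{thm:rc}
On any sequence of at most $n$ keys $k_i\in\Ball$, \RC{} creates at most $J=9L^2(H+2)$ groups. It uses $O(d(H+1))$ memory and time per key. Every group $g$, with center $c_g$ and capacity $N_g$, satisfies:
\begin{enumerate}
\item[(a)] $|g|\le N_g\le36L^2n$;
\item[(b)] $\|k-c_g\|\le1+1/L$ for every $k\in g$;
\item[(c)] $N_g\,e^{\rho\ip{q}{c_g}}\le18L^2\sum_ie^{\rho\ip{q}{k_i}}$ for every $q$, where the sum is over the whole sequence.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:rc}.

\section{Conclusion}

Attention on an adaptive stream can be approximated for all queries with memory and time per token $\Ot(dM)$. Above a polylogarithmic dimension, this memory is optimal up to polylogarithmic factors. We do not prove that the running time is optimal. We also leave open whether the same bounds hold against an adversary who sees the random bits of unfinished blocks, and whether deletions require more than $e^\rho$ for uncentered keys.

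\appendix

\section{Full Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first analyze one block with fixed contents, using Theorems~\ref{thm:ms} and~\ref{thm:rc}.

\begin{lemma}\label{lem:block}
There is a power of two $m=\Ot(M)$ such that the following holds. For any fixed sequence $I$ of at most $n$ tokens, with probability at least $1-\delta/(2n)$, its summaries satisfy
\begin{equation}\label{eq:block}
\|\widehat Y_I(q)-Y_I(q)\|\le3\gamma A_I(q),\qquad|\widehat Z_I(q)-Z_I(q)|\le3\gamma Z_I(q)\qquad\text{for all }q\in Q.
\end{equation}
Their memory, update time and evaluation time are always $\Ot(dM)$.
\end{lemma}

\begin{proof}
The second inequality is the first with every value equal to $e_1$. It suffices to prove the first with failure probability $\delta/(4n)$.

\textbf{Erased classes.} Every weight lies in $[e^{-\rho},e^\rho]$, and some value has norm greater than $\nu^*/2$. The tokens of erased classes therefore contribute to $Y_I(q)$ a vector of norm at most
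\[
n\,e^\rho\cdot\frac{\gamma e^{-2\rho}\nu^*}{2n}=\frac{\gamma e^{-\rho}\nu^*}{2}\le\gamma A_I(q).
\]
Since $\nu^*$ never decreases, a class that survives to the end has received all of its tokens. Only $O(\Lambda)$ classes are present at any time.

\textbf{One group.} Fix a surviving class $\nu$, with token set $I_\nu$, and one of its groups $g$. The classes and groups are deterministic functions of the sequence. By Theorem~\ref{thm:rc}(a,b), the group has at most $N_g$ pairs $(x_i,u_i)$, all in $\Ball\times\Ball$. Taylor expansion gives
\[
Y_g(q)=\nu\,e^{\rho\ip{q}{c_g}}\sum_{\ell\ge0}\beta_\ell F_{g,\ell}(q),\qquad F_{g,\ell}(q)=\sum_{i\in g}\ip{q}{x_i}^\ell u_i .
\]
Let $W=18L^2J=162L^4(H+2)$. For $C_0$ large enough, $L\ge4e\rho$ and $2^{-L}\le\gamma/(2W)$. For $\ell>L$ we have $\beta_\ell\le(2e\rho/\ell)^\ell\le2^{-\ell}$. The omitted terms of the series thus have total norm at most $\gamma N_g/(2W)$.

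Now let $\ell\le L$. If the moment is stored explicitly, which is always the case for $\ell=0$, it has no error. Otherwise $\binom{d+\ell-1}{\ell}>M$, so \eqref{eq:M} forces $\rho^\ell/\ell!\le\eps M$. Hence $\beta_\ell\le e\eps M$.

There are $\poly(\Lambda)$ surviving sketches. Apply Theorem~\ref{thm:ms} to each with $\delta'=\delta/(n\,\poly(\Lambda))$, so that all succeed with probability at least $1-\delta/(4n)$. The quantities $\ell$, $\lambda$ and $d^{-1}\ln|Q|$ are all $O(\Lambda)$, so
\[
\beta_\ell\|\widehat F_{g,\ell}(q)-F_{g,\ell}(q)\|\le O(\Lambda^2)\,\frac{\eps MN_g}{m}\le\frac{\gamma N_g}{2W(L+1)}
\]
for a suitable power of two $m=\Theta(\Lambda^2WLM)$. The error of group $g$ is therefore at most $(\gamma/W)\,\nu N_ge^{\rho\ip{q}{c_g}}$.

\textbf{Summing the errors.} By Theorem~\ref{thm:rc}(c), $\sum_gN_ge^{\rho\ip{q}{c_g}}\le WZ_{I_\nu}(q)$. The error of class $\nu$ is at most $\gamma\nu Z_{I_\nu}(q)\le2\gamma A_{I_\nu}(q)$. Summing over the classes and adding the erased tokens proves \eqref{eq:block}.

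\textbf{Resources.} At most $O(\Lambda)J(L+1)$ moments are present at any time. An explicit moment has at most $M$ coefficient vectors in $\R^d$, and a sketched moment has size $\Ot(dm)$. Either kind can be initialized, updated or evaluated in time $\Ot(dM)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The prefix $[j]$ is the disjoint union of the most recently closed blocks of length $2^h$, over those $h$ for which bit $h$ of $j$ is one. The required summaries are therefore available. At most $2(H+1)$ blocks are kept, so the resource bounds follow from Lemma~\ref{lem:block}.

\textbf{Adaptivity.} Give each dyadic block an independent random tape. Fix a block $I$ ending at position $b\le n$, and condition on the adversary's randomness and on the tapes of all other blocks. For $j\le b$, the functions $z_1,\dots,z_{j-1}$ use only blocks that end before $b$, and hence do not use $I$. By induction on $j$, the first $b$ tokens are determined by what we conditioned on. The contents of $I$ are thus fixed, while its tape is still random, and Lemma~\ref{lem:block} applies. At most $2n$ blocks are ever closed. With probability at least $1-\delta$, all of them satisfy \eqref{eq:block}.

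\textbf{The output.} Assume this event, and take any $j$ and $q\in\Ball$. Since $\rho\|q-\tilde q\|\le\gamma$, we have $|w_i(\tilde q)-w_i(q)|\le2\gamma w_i(q)$ for every $i$. Write $Y,Z,A$ for $Y_{[j]}(q),Z_{[j]}(q),A_{[j]}(q)$, and $\widehat Y,\widehat Z$ for the sums computed at $\tilde q$. Summing \eqref{eq:block} over the blocks gives
\[
\|\widehat Y-Y\|\le\big(3\gamma(1+2\gamma)+2\gamma\big)A\le6\gamma A,\qquad|\widehat Z-Z|\le6\gamma Z .
\]
Using $\|Y\|\le A$, we obtain
\begin{equation}\label{eq:ratio}
\Big\|\frac{\widehat Y}{\widehat Z}-\frac YZ\Big\|\le\frac{\|\widehat Y-Y\|}{\widehat Z}+\frac{\|Y\|\,|\widehat Z-Z|}{Z\widehat Z}\le\frac{12\gamma}{1-6\gamma}\cdot\frac AZ\le\eps\,\frac AZ .
\end{equation}
This is \eqref{eq:strong}.
\end{proof}

\begin{remark}[Bits]\label{rem:bits}
On arrival, round each key and each normalized value $v/\nu$ toward zero to $Q$. This changes each weight by a factor between $e^{-\gamma}$ and $e^\gamma$, and moves each value by at most $2\gamma\|v\|$. Decreasing $\gamma$ by a constant factor absorbs both changes. Within a group, the coordinates of all pairs $(x_i,u_i)$ are now rationals with a common denominator of $O(\Lambda)$ bits. The same holds after rotation, because $D$ is a power of four. Every counter is a polynomial of degree at most $L+1$ in these coordinates. Up to a known normalizing scalar, it is an integer of $\Ot(1)$ bits. The state thus has $\Ot(dM)$ bits, provided the binary exponents of the value norms fit in $\Ot(1)$ bits.
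\end{remark}

\subsection{Theoretical Guarantees of \MS}\label{app:ms}

Let $R\in(\R^D)^{\otimes\ell}$. For $T\subseteq[\ell]$ and $a\in[D]^T$, the \emph{slice} $R[a]$ is obtained by fixing the indices in $T$ to $a$. Tensor norms are Euclidean.

\begin{lemma}\label{lem:feature}
A feature has the form $f(x)=Sx^{\otimes\ell}$ for a random linear map $S$. Suppose $\|R[a]\|^2\le\sigma^2(\lambda/D)^{|T|}$ for all $T\subseteq[\ell]$ and $a\in[D]^T$. Then for every $y\in\R^D$ with $\|y\|\le1$,
\[
\E\ip{SR}{f(y)}=\ip{R}{y^{\otimes\ell}},\qquad\E\ip{SR}{f(y)}^2\le e\sigma^2 .
\]
\end{lemma}

\begin{proof}
We have $S=GP$, where $P=P_1\otimes\dots\otimes P_\ell$ and $G$ is the isometry $z\mapsto e_1\otimes z$ followed by the maps $G_t\otimes\mathrm{Id}$ for $t=1,\dots,\ell$. Both $\E P_t^TP_t$ and $\E G_t^TG_t$ are identity matrices. By independence so is $\E S^TS$, which gives the mean.

View a fixed tensor $z$ as a matrix $\mathbf z$ with $B^2$ rows. Then $\|(G_t\otimes\mathrm{Id})z\|^2$ is the average of $B$ independent copies of $\xi^T\mathbf z\mathbf z^T\xi$, where $\xi$ is a uniform sign vector. Each copy has mean $\|z\|^2$ and variance at most $2\|\mathbf z\mathbf z^T\|_F^2\le2\|z\|^4$. Iterating over $t$ gives $\E\|Gz\|^4\le(1+2/B)^\ell\|z\|^4$. Two applications of Cauchy--Schwarz, conditionally on $P$, yield
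\[
\E\ip{SR}{f(y)}^2\le(1+2/B)^\ell\ \E\big[\|PR\|^2\|Py^{\otimes\ell}\|^2\big].
\]
The matrix $P_t^TP_t$ is diagonal. Its $i$-th entry $\omega_i$ is $D/B$ times the number of draws of coordinate $i$, so $\E\,\omega_i\omega_{i'}\le1+(D/B)\mathbf 1[i=i']$. Consequently,
\begin{align*}
\E\big[\|PR\|^2\|Py^{\otimes\ell}\|^2\big]
&\le\sum_{a,a'\in[D]^\ell}R_a^2\prod_{t=1}^\ell y_{a'_t}^2\Big(1+\frac DB\mathbf 1[a_t=a'_t]\Big)\\
&\le\sum_{T\subseteq[\ell]}\Big(\frac DB\Big)^{|T|}\sum_{a\in[D]^T}\|R[a]\|^2\prod_{t\in T}y_{a_t}^2
\ \le\ \sigma^2\Big(1+\frac\lambda B\Big)^\ell .
\end{align*}
Finally, $(1+2/B)^\ell(1+\lambda/B)^\ell\le e^{\ell(\lambda+2)/B}\le e$.
\end{proof}

\begin{lemma}\label{lem:mean}
Let $X_1,\dots,X_m$ be i.i.d.\ with mean $\mu$ and $\E X_1^2\le\tau^2$. Then $\hat\mu=\textsc{Mean}_\tau(X_1,\dots,X_m)$ satisfies $\E\exp\big(m(\hat\mu-\mu)^2/(512\tau^2)\big)\le4$.
\end{lemma}

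\begin{proof}
With $t$ groups, Chebyshev's inequality shows that a group mean is more than $8\tau\sqrt{t/m}$ from $\mu$ with probability at most $1/64$. If $\mu\notin\mathcal I_t$, this happens for at least $t/2$ groups. Hence $\Pr[\mu\notin\mathcal I_t]\le2^t64^{-t/2}=4^{-t}$. Also, $\mu\in\mathcal I_{2m}$ always.

Let $t_0$ be the least $t$ such that $\mathcal I_t$ and all later intervals contain $\mu$. After projection onto $\mathcal I_{t_0}$, the distance to $\mu$ is at most $16\tau\sqrt{t_0/m}$, and later projections cannot increase it. Since $\Pr[t_0=2t]\le4^{-t}$, the expectation in question is at most
\[
\E e^{t_0/2}\le e^{1/2}+\sum_{t\ge1}(e/4)^t<4. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ms}]
\textbf{Rotation.} By Hoeffding's inequality, a coordinate of $Ux_i$ or $Uu_i$ exceeds $\sqrt{\lambda/D}$ in absolute value with probability at most $2e^{-\lambda/2}=\delta'/(32Nd)$. There are at most $8Nd$ such coordinates, so none does with probability at least $1-\delta'/4$. Fix such a $U$, and let $x_i,u_i$ denote the rotated vectors.

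\textbf{Sampling.} Let $\zeta_i$ be fixed vectors of norm at most $\alpha$ in a Euclidean space. Each $\theta_i$ has mean zero. Within a run, complete or not, $\sum|\theta_i|\le2(\Delta-1)\le2N/m$. Thus $\sum_i\theta_i\zeta_i$ is a sum of at most $m$ independent mean-zero vectors, each of norm at most $2\alpha N/m$. Its expected norm is at most $2\alpha N/\sqrt m$. By McDiarmid's inequality, the norm exceeds $(2\alpha N/\sqrt m)(1+\sqrt{2\ell\lambda})$ with probability at most $e^{-\ell\lambda}$. Since $\ell\lambda\ge9$,
\begin{equation}\label{eq:sample}
\Pr\Big[\Big\|\sum_i\theta_i\zeta_i\Big\|>4\alpha N\sqrt{\ell\lambda/m}\Big]\le e^{-\ell\lambda}.
\end{equation}
Define the residual tensors $R_b=\sum_i\theta_iu_{i,b}\,x_i^{\otimes\ell}$ for $b\in[D]$. A slice $R_b[a]$ with $a\in[D]^T$ has the form in \eqref{eq:sample}, with $\alpha=(\lambda/D)^{(|T|+1)/2}$. There are $D(D+1)^\ell\le(4d)^{2\ell}$ slices, and $(4d)^{2\ell}e^{-\ell\lambda}\le\delta'/4$. So with probability at least $1-\delta'/4$, every $R_b$ satisfies the hypothesis of Lemma~\ref{lem:feature} with $\sigma=\tau/2$. Fix such a sample.

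\textbf{Sketching.} Fix $q\in Q$, and put $y=Uq$ and $\mu_b=\ip{R_b}{y^{\otimes\ell}}$. By the definition of $\theta_i$,
\[
\sum_i\ip{y}{x_i}^\ell u_i=\mu+\Delta\sum_{i\text{ stored}}\ip{y}{x_i}^\ell u_i .
\]
The error of the answer is therefore at most $\|\hat\mu-\mu\|$. The counter $C_{b,t}$ equals $S_{b,t}R_b$, where $S_{b,t}$ is the linear map of $f_{b,t}$. By Lemma~\ref{lem:feature}, the inputs to $\hat\mu_b$ are i.i.d.\ with mean $\mu_b$ and second moment at most $\tau^2$. Different coordinates $b$ use independent features, so Lemma~\ref{lem:mean} gives
\[
\E\exp\big(m\|\hat\mu-\mu\|^2/(512\tau^2)\big)\le4^D.
\]
By Markov's inequality, except with probability $\delta'/(2|Q|)$,
\[
\|\hat\mu-\mu\|^2\le\frac{512\tau^2}{m}\Big(D\ln4+\ln\frac{2|Q|}{\delta'}\Big)\le2^{15}\,\ell\lambda^2\Big(\lambda+\frac{\ln|Q|}{d}\Big)\frac{N^2}{m^2}.
\]
A union bound over $Q$ proves the error bound, with total failure probability at most $\delta'$.

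\textbf{Resources.} The sketch stores at most $m$ pairs, $Dm$ counters in $\R^B$, and $Dm$ features. A feature takes $O(\ell B^3)$ space and evaluation time. Multiplication by $U$ takes time $O(D\log D)$, and each call to $\textsc{Mean}_\tau$ takes time $O(m\log(2m))$.
\end{proof}

\subsection{Theoretical Guarantees of \RC}\label{app:rc}

\begin{proof}[Proof of Theorem~\ref{thm:rc}]
We claim that level $h$ rejects fewer than $9L^22^h$ keys. Split its rejected keys into consecutive batches of size $2^h$. Let $c_t$ be the mean of the first $t$ batches, and let $a_t=t\|c_t\|^2$.

For $t\ge1$, each key $k$ of batch $t+1$ satisfies $\|k-c_t\|^2>1+2/L$ and $\|k\|\le1$. Hence $2\ip{k}{c_t}<\|c_t\|^2-2/L$. If the batch is completed, its mean $\bar k$ satisfies the same inequality, and
\[
(t+1)a_{t+1}=\|tc_t+\bar k\|^2\le t^2\|c_t\|^2+t\|c_t\|^2-\frac{2t}L+1=(t+1)a_t-\frac{2t}L+1 .
\]
Thus $a_{t+1}\le a_t+1/(t+1)-1/L$. Since $a_1\le1$, we get
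\[
0\le a_t\le1+\ln t-(t-1)/L .
\]
At $t=9L^2$ the right side is at most $6L-8L<0$. That batch is never completed, which proves the claim.

Each of the $H+1$ levels therefore starts fewer than $9L^2$ groups, and there are fewer than $9L^2$ singleton groups. Level $H$ receives at most $n\le2^H$ keys, and level $h<H$ receives fewer than $9L^22^{h+1}$. This proves (a). Part (b) is the acceptance rule.

For (c), a center at level $h$ is the mean of a set $X$ of at least $2^h$ keys of the sequence. By Jensen's inequality,
\[
2^he^{\rho\ip{q}{c_g}}\le|X|\,e^{\rho\ip{q}{c_g}}\le\sum_{k\in X}e^{\rho\ip{q}{k}} .
\]
Multiplying by $18L^2$ gives (c). For a singleton group it is immediate.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:delete}}\label{app:delete}

\begin{proof}
\textbf{Reduction to moments.} Consider a step with $n'$ live tokens whose mean key has norm at most $\kappa$. Jensen's inequality gives $Z\ge n'e^{-\kappa\rho}$. Since $\|p\|_2\ge1/\sqrt{n'}$, Cauchy--Schwarz shows that $A':=Z\|p\|_2\|V\|_F$ satisfies
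\[
A'\ge A\qquad\text{and}\qquad A'\ge e^{-\kappa\rho}\sum_i\|v_i\|.
\]
It suffices to estimate $Y$ within $2\gamma e^{-\kappa\rho}\sum_i\|v_i\|$ and $Z$ within $2\gamma e^{-\kappa\rho}n'$ on the grid $Q$. The rounding argument and \eqref{eq:ratio} then hold with $A'$ in place of $A$, and give \eqref{eq:weak}.

Keep all $O(\log n)$ norm classes, and one more class with values $e_1$ for the denominator. In each class, expand about the origin, without blocks or recentering. Choose $L=O(\Lambda)$ so that the Taylor tail is at most $\gamma e^{-\kappa\rho}/2$. For a class with $n''$ live tokens, it is then enough to estimate each moment of degree at most $L$ within $\gamma e^{-(1+\kappa)\rho}n''/2$. Store $n''$ and the moment of degree zero exactly. For each $1\le\ell\le L$ and each power of two $N\le2n$, run the sketch below with $m=\Ot(e^{(1+\kappa)\rho}/\eps)$. Answer from the copy with $N/2<n''\le N$.

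\textbf{Sampling by hashing.} Modify Algorithm~\ref{alg:ms} as follows. Set $\Delta=\max\{1,N/m\}$. Choose each identifier with probability $1/\Delta$, using a $t$-wise independent hash function with $t=2\lceil\ell\lambda\rceil$. A deletion subtracts the token's contribution from the counters.

We need a replacement for \eqref{eq:sample}. For independent mean-zero vectors $X_i$ in a Euclidean space with $\|X_i\|\le c$, and for $t\ge2$, \cite[Theorem~6.20]{LT} gives
\[
\Big(\E\Big\|\sum_iX_i\Big\|^t\Big)^{1/t}\le O(t)\Big(\Big(\sum_i\E\|X_i\|^2\Big)^{1/2}+c\Big).
\]
For even $t$, the left side depends only on $t$-wise marginals. Take $X_i=\theta_i\zeta_i$ over the live tokens. If $\Delta=1$, all $\theta_i$ vanish. Otherwise $\sum_i\E\theta_i^2\le N^2/m$ and $|\theta_i|\le N/m$. By Markov's inequality, \eqref{eq:sample} holds with threshold $O(t\alpha N/\sqrt m)$. After enlarging $\tau$ by a factor $O(\sqrt{\ell\lambda})$, the rest of the proof of Theorem~\ref{thm:ms} is unchanged.

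\textbf{Recovering the sample.} The number of chosen live tokens is $(n''-\sum_i\theta_i)/\Delta$. By the case $\zeta_i=1$, it is at most some $m'=O(tm)$, except with probability $e^{-\ell\lambda}$. Keep $O(\Lambda)$ independent tables, each hashing the chosen identifiers pairwise independently into $2m'$ buckets. A bucket stores the number of its live tokens and the sums of their identifiers, keys and values. A bucket of count one reveals its token. Each chosen live token is alone in a given table with probability at least $1/2$. Scanning the tables therefore recovers the whole sample, except with probability $\delta'$, in time $\Ot(dm)$.

Taking $\delta'=\delta/(n\,\poly(\Lambda))$ and a union bound over steps, classes and degrees completes the proof.
\end{proof}

\section{Lower Bound}\label{app:lower}

We prove Theorem~\ref{thm:lower} with $\eps_0=1/2000$ and a sufficiently large constant $C$. The algorithm's random bits are not charged to its memory and are available to the decoder.

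We use the following counting fact. Let $V$ be uniform on $\{\pm a\}^K$. Suppose an estimate $\widehat V$ is computed from an $s$-bit state and randomness independent of $V$. Then
\begin{equation}\label{eq:count}
\Pr\big[\|\widehat V-V\|\le\|V\|/2\big]\le2^se^{-K/8}.
\end{equation}
Indeed, once the randomness is fixed there are at most $2^s$ estimates. The event requires that the signs of $V$ differ from those of one of them in at most $K/4$ places. For a given estimate, Hoeffding's inequality bounds the probability of this by $e^{-K/8}$.

On the stream $(0,0,v),(0,0,0)$ with $v\in\{\pm d^{-1/2}\}^d$, a correct second output is within $\eps$ of $v/2$. So \eqref{eq:count} gives $s=\Omega(d)$ in all three cases. We may therefore assume that the minimum in the claimed bound, and hence $M$, exceeds any prescribed absolute constant.

We next show that
\begin{equation}\label{eq:Mlarge}
M\ge\min\{1000e^{2\rho},\ e^\rho/(2\eps)\}.
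\end{equation}
For $\rho<1$ this follows from the assumption just made. For $\rho\ge1$, take $\ell=\lfloor\rho\rfloor\ge\rho/2$ in \eqref{eq:M}. The binomial coefficient is at least $(d/\ell)^\ell\ge C^\ell\ge1000e^{2\rho}$. A Poisson variable with integer mean $\ell$ has median $\ell$, so one with mean $\rho\ge\ell$ is at least $\ell$ with probability at least $1/2$. Hence $\sum_{i\ge\ell}\rho^i/i!\ge e^\rho/2$, proving \eqref{eq:Mlarge}. Considering its two cases separately, we obtain
\begin{equation}\label{eq:Mcons}
e^\rho\le M/1000,\qquad e^{2\rho}\min\{M,\eps^{-2}\}\le4M^2 .
\end{equation}

\subsection{Keys from a Random Linear Code}

\begin{lemma}\label{lem:code}
For every power of two $2\le N\le M/4000$, there are $N$ unit vectors $k_x\in\R^d$ such that the matrix $\mathcal K=(e^{\rho\ip{k_x}{k_y}})_{x,y}$ has the following properties.
\begin{enumerate}
\item[(a)] Each row has sum at most $4e^\rho+8N$ and sum of squares at most $4e^{2\rho}+8N$.
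\item[(b)] At least $0.99N$ eigenvalues are at least $\eps M/8$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\ell$ attain the maximum in \eqref{eq:M}. Then $\ell\ge1$, because $M>1$. If $\ell>2e\rho$, then $\eps\le\sum_{i\ge\ell}\rho^i/i!\le2^{1-\ell}$. Hence $\ell^*=\max\{\ell,\lceil2\rho\rceil\}$ is $O(\rho+\ln(1/\eps))$. For large $C$ we have $(\ell^*)^2\le d/4$, and so $\rho^2\le d/16$. In particular,
\[
\binom d\ell\ge\Big(1-\frac{\ell^2}d\Big)\binom{d+\ell-1}{\ell}\ge\frac M2 .
\]
Put $\vartheta=\tanh(\rho/d)$. For $i\le\ell^*$, the inequality $\tanh z\ge z-z^3/3$ gives
\[
\binom di\vartheta^i\ge\frac{\rho^i}{i!}\Big(1-\frac{i^2}{2d}\Big)\Big(1-\frac{i\rho^2}{3d^2}\Big)\ge\frac{\rho^i}{2\,i!}.
\]
Beyond $\ell^*$, each term $\rho^i/i!$ is at most half the previous one. The indices $\ell\le i\le\ell^*$ thus carry at least half of $\sum_{i\ge\ell}\rho^i/i!$, and
\[
\Psi:=\sum_{S\subseteq[d],\ |S|\ge\ell}\vartheta^{|S|}\ge\frac14\sum_{i\ge\ell}\frac{\rho^i}{i!}\ge\frac{\eps M}4 .
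\]

Write $N=2^t$ and draw $\Gamma\in\mathbb F_2^{t\times d}$ uniformly. For $x\in\mathbb F_2^t$, let $k_x=d^{-1/2}(-1)^{\Gamma^Tx}$, coordinatewise. The entry $\mathcal K_{xy}$ depends only on $x+y$, so the rows are permutations of one another. For $x\ne y$ and $a\in\{\rho,2\rho\}$,
\[
\E e^{a\ip{k_x}{k_y}}=\cosh^d(a/d)\le e^{a^2/(2d)}\le2.
\]
By Markov's inequality, each of the two bounds in (a) fails with probability at most $1/4$.

Identify subsets of $[d]$ with vectors in $\mathbb F_2^d$. Expanding the product over coordinates gives
\[
\mathcal K_{xy}=\cosh^d(\rho/d)\sum_{S\subseteq[d]}\vartheta^{|S|}(-1)^{\ip{\Gamma S}{x+y}} .
\]
The character of $\mathbb F_2^t$ indexed by $\xi$ is therefore an eigenvector, with eigenvalue at least
\[
X_\xi=N\sum_{|S|\ge\ell}\vartheta^{|S|}\,\mathbf 1[\Gamma S=\xi].
\]
The vectors $\Gamma S$ for nonempty $S$ are uniform and pairwise independent. Hence $\E X_\xi=\Psi$ and
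\[
\operatorname{Var}X_\xi\le N\vartheta^\ell\Psi\le N\Psi^2\Big/\binom d\ell\le2N\Psi^2/M.
\]
By Chebyshev's inequality, $\Pr[X_\xi<\Psi/2]\le8N/M\le1/500$. By Markov's inequality, (b) fails with probability at most $1/5$. Since $1/4+1/4+1/5<1$, some $\Gamma$ satisfies both (a) and (b).
\end{proof}

\subsection{Recovering the Values}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i) and (ii)]
Let $N$ be the largest power of two that is at most $10^{-6}$ times the minimum in the claimed bound. Fix keys as in Lemma~\ref{lem:code}, and draw $V$ uniformly from $\{\pm d^{-1/2}\}^{N\times d}$, with rows $v_x$. The stream consists of the $N$ tokens $(0,k_x,v_x)$ followed by the $N$ tokens $(k_x,0,0)$. The last $N$ outputs are determined by the state after step $N$ and the random bits.

At the step with query $k_x$, the numerator is row $x$ of $\mathcal KV$. The denominator does not depend on $V$ and is at most $4e^\rho+9N$. The sum of squared weights is at most $4e^{2\rho}+9N$. Multiply the output by the denominator. If the output is correct, then by \eqref{eq:Mcons} the result differs from row $x$ of $\mathcal KV$ by at most
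\begin{align*}
\eps(4e^\rho+9N)&\le\eps M/32&&\text{in case (i),}\\
\eps\sqrt N\sqrt{4e^{2\rho}+9N}\le\eps\big(2\sqrt N e^\rho+3N\big)&\le\eps M/32&&\text{in case (ii).}
\end{align*}
Let $\Pi$ be the orthogonal projector onto the eigenvectors of $\mathcal K$ with eigenvalue at least $\eps M/8$. Apply $\Pi$ to the estimate of $\mathcal KV$, and invert $\mathcal K$ on the range of $\Pi$. With probability at least $2/3$, this gives $\widehat V$ with $\|\widehat V-\Pi V\|_F\le\sqrt N/4$.

Moreover, $\E\|V-\Pi V\|_F^2=\operatorname{tr}(\mathrm{Id}-\Pi)\le N/100$. So $\|V-\Pi V\|_F\le\sqrt N/4$, except with probability $0.16$. Altogether $\|\widehat V-V\|_F\le\sqrt N/2=\|V\|_F/2$ with probability greater than $1/2$. Now \eqref{eq:count} gives $s=\Omega(Nd)$.
\end{proof}

\subsection{Recovering the Keys}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(iii)]
If $M\le\eps^{-2}$, part (ii) applies. Otherwise $e^\rho>1/\eps$, so $\rho>1$ and $M\le e^\rho/\eps\le e^{2\rho}$. Put $\omega=e^{\rho-1}$ and $N=\lfloor c\min\{n,M\}\rfloor$, for a small absolute constant $c$. Then
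\[
N\le ce^2\omega^2,\qquad\eps N\le ce\,\omega .
\]
Let $d'=\lfloor d/2\rfloor$ and $\mathcal C=\{\pm1/\sqrt{d'}\}^{d'}$. For $a\in\mathcal C$ and $\|y\|\le1$, write $[a,y]=(\sqrt{1-1/\rho}\,a,\ y/\sqrt\rho)\in\Ball$, with a zero coordinate appended if $d$ is odd.

Draw $a_1,u_1,\dots,a_N,u_N$ independently and uniformly from $\mathcal C$. Insert the keys $[a_j,u_j]$ with zero values and zero queries. The decoder receives the state and all the $a_j$. To recover $u_i$, it appends one token with key $[a_i,0]$ and value $e_1$. It then evaluates the estimate at every query $[a_i,y]$ with $y\in\mathcal C$. The exact answer is $\omega e_1/Z(y)$, where
\[
Z(y)=\omega+\omega e^{\ip{u_i}{y}}+\sum_{j\ne i}K_je^{\ip{u_j}{y}},\qquad K_j=e^{(\rho-1)\ip{a_i}{a_j}} .
\]

\textbf{The other keys.} We have $\E K_j^2\le e^{2\rho^2/d'}\le2$. Let $\varphi(u)=(u^{\otimes t}/\sqrt{t!})_{t\ge0}$, so that $\ip{\varphi(u)}{\varphi(y)}=e^{\ip{u}{y}}$ and $\|\varphi(u)\|^2=e$ on $\mathcal C$. By independence and Markov's inequality, with probability at least $0.9$ both
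\[
\sum_{j\ne i}K_j^2\le40N\qquad\text{and}\qquad\Big\|\sum_{j\ne i}K_j\big(\varphi(u_j)-\E\varphi(u_j)\big)\Big\|^2\le40eN
\]
hold. By symmetry, $\phi=\E e^{\ip{u_j}{y}}$ is the same for all $y\in\mathcal C$. On this event, for small $c$,
\[
\Big|\sum_{j\ne i}K_j\big(e^{\ip{u_j}{y}}-\phi\big)\Big|\le e\sqrt{40N}\le\frac{\omega}{100}\qquad\text{for all }y\in\mathcal C .
\]

\textbf{The algorithm's error.} On the same event, the sum of squared weights is at most $(1+e^2)\omega^2+40e^2N\le9\omega^2$, and $Z(y)\le4\omega+18N$. The value matrix has Frobenius norm $1$. By \eqref{eq:weak}, the first coordinate of a correct answer is within relative error $3\eps$ of $\omega/Z(y)$. Dividing $\omega$ by this coordinate gives an estimate $\widehat Z(y)$ with
\[
|\widehat Z(y)-Z(y)|\le4\eps Z(y)\le16\eps\omega+72\eps N\le\omega/100 .
\]

\textbf{Decoding.} Up to a term independent of $y$, the ratio $\widehat Z(y)/\omega$ is thus within $0.02$ of $e^{\ip{u_i}{y}}$, for all $y\in\mathcal C$. A maximizer $\hat u_i$ of $\widehat Z$ satisfies $e^{\ip{u_i}{\hat u_i}}\ge e-0.04$, and hence $\ip{u_i}{\hat u_i}\ge1/2$. This happens with probability at least $2/3-0.1>1/2$. A guess independent of $u_i$ succeeds with probability at most $e^{-d'/8}$.

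Condition on the $a_j$ and the random bits. By data processing for relative entropy, applied to the success event, the conditional mutual information between $u_i$ and the state is at least $d'/16-\ln2$ nats. The $u_i$ are independent, so the sum of these quantities is at most the entropy of the state. Therefore $s\ln2\ge N(d'/16-\ln2)$, and $s=\Omega(d\min\{n,M\})$.
\end{proof}

\end{document}
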